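# An Elementary Proof of Convergence of the Composite Iteration Algorithm for Efficient and Financially Fair Risk Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many agents, whose utility functions are continuously differentiable, strictly concave, and satisfy the Inada conditions, share a risk that takes values in a compact subset of their aggregate domain. Each agent has a claim value in the domain of his or her utility function, and the claim values add up to the price of the risk. Pazdera, Schumacher and Werker (2017) showed, for twice continuously differentiable utilities, that exactly one sharing rule is Pareto efficient and financially fair, and that their composite iteration algorithm finds it from any positive initial weights. We give a short self-contained proof that obtains existence and convergence together, from one convergent subsequence of rescaled iterates. The proof requires no fixed-point theorem, no projective metric, and no analysis of zero weights. It also shows that the algorithm converges without normalization.

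**Keywords:** risk sharing, financial fairness, Pareto efficiency, composite iteration, monotone mappings.

## 1 Introduction

The subject of this paper is the division of an uncertain amount of money among its joint owners. The members of a pension fund, for example, may want to share investment results in a way that reflects their attitudes to risk, while each of them keeps a claim of prescribed market value. A rule that achieves both is called *Pareto efficient and financially fair* (PEFF). The concept goes back to Gale (1977), Gale and Sobel (1979), Bühlmann and Jewell (1979), and Balasko (1979).

Pazdera, Schumacher and Werker (2017), henceforth PSW, compute PEFF rules by iterating a mapping $\varphi$ on vectors of utility weights. The mapping first enforces feasibility and then fairness. For smooth, strictly concave utilities with Inada conditions, a risk confined to a compact part of the aggregate domain, and feasible claim values, their main result is that the PEFF rule exists, is unique, and is found by the normalized iteration from any positive starting point (PSW, Corollaries 5.10 and 5.11). Our aim is to give a simpler proof of this result, with no additional assumptions.

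The original proof extends $\varphi$ to vectors with zero entries. In seven lemmas it studies the two half-steps of $\varphi$, which pass through a function space, and it concludes that $\varphi$ is continuous, monotone, homogeneous, and nonsectional (PSW, Theorem 5.9). Existence and uniqueness then come from the nonlinear Perron-Frobenius theorem of Oshime (1983). Convergence comes from the Hilbert metric and a theorem of Nadler (1972). Niakh (2023) relies on the same two theorems in an insurance version of the model, and Bao et al. (2017) use related methods for several periods. Other general results could be substituted, such as Gaubert and Gunawardena (2004, Thm. 2) for existence, and Jiang (1996) or Lins (2022, Thm. 3.2) for convergence once a fixed point is known. Much of the work is then again done by the cited theorems.

The proof below uses none of these results. It rests on the observation that a fair share must pay at least its claim value when the total outcome is largest. If the weights are rescaled so that marginal group utility equals 1 at that outcome, this observation bounds the iterates from below. The feasibility equation at the same outcome then bounds them from above. A limit point therefore exists, and monotonicity shows that it is a fixed point and that the iteration converges.

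Several ingredients are borrowed. The mapping $\varphi$, its strong monotonicity, and the argument that its eigenvalue is 1 are due to PSW, who note a precedent for the last in Menon (1967). The ratio $\max_i \varphi(\alpha)_i/\alpha_i$ that we track is that of Collatz (1942) and Wielandt (1950). Comparison of ratios for nonlinear homogeneous mappings goes back to Solow and Samuelson (1953). Bounding the sets $\{\alpha \mid \varphi(\alpha)\le\lambda\alpha\}$ up to scale is the strategy of Gaubert and Gunawardena (2004), and the limit-point argument is of the kind used by Edelstein (1962). The contribution here is the direct bound just described, which lets these ideas combine into one short argument. Everything that the argument needs is proved in the text.

Sections 2 and 3 describe the model and the algorithm. Section 4 contains an elementary lemma, and Section 5 proves the main result. Section 6 recovers Theorem 5.9 of PSW as well, although our proof does not need it. Section 7 concludes.

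## 2 Notation and assumptions

There are $n$ agents. Agent $i$ has a utility function $u_i$ on $(b_i,\infty)$, where $b_i\in[-\infty,\infty)$, and a claim value $v_i$. Put $b=\sum_i b_i$ and $D=(b,\infty)$. The total risk is a random variable $X$. Prices are expectations under a probability measure $Q$, which need not be related in any way to the measure that the agents use to compute expected utility.

**Assumption 2.1** Each $u_i$ is continuously differentiable and strictly concave, with $u_i'(x)\to\infty$ as $x\downarrow b_i$ and $u_i'(x)\to0$ as $x\to\infty$.

**Assumption 2.2** The values of $X$ lie in a compact interval $[m,M]\subset D$.

**Assumption 2.3** The claim values satisfy $v_i>b_i$ for all $i$, and $\sum_i v_i=E^Q[X]$.

These assumptions are in force throughout. They are those of PSW, except that second derivatives are not required. By Assumption 2.1, the inverse $I_i$ of $u_i'$ is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $(b_i,\infty)$.

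For vectors, $\le$ and $<$ are meant entry by entry, and $\alpha\lneq\beta$ stands for $\alpha\le\beta$ with $\alpha\ne\beta$. The nonnegative and positive cones are $\mathbb R^n_+$ and $\mathbb R^n_{++}$. A mapping $f$ is *homogeneous* if $f(\lambda\alpha)=\lambda f(\alpha)$ for all $\lambda>0$. It is *monotone* if it preserves $\le$, and *strongly monotone* if $f(\alpha)<f(\beta)$ whenever $\alpha\lneq\beta$.

## 3 The allocation problem

### 3.1 Definitions

The following is Problem 3.4 of PSW.

**Problem 3.1** Find continuous functions $y_i:D\to(b_i,\infty)$, $i=1,\dots,n$, with these properties:

- *feasibility:* $\sum_i y_i(x)=x$ on $D$;
- *efficiency:* for some $\alpha\in\mathbb R^n_{++}$ and some continuous $J:D\to(0,\infty)$, one has $\alpha_iu_i'(y_i(x))=J(x)$ for all $i$ and all $x\in D$;
- *fairness:* $E^Q[y_i(X)]=v_i$ for all $i$.

By the theorem of Borch (1962), a feasible rule has the second property if and only if it is Pareto efficient for every total risk with values in $D$. That theorem explains the terminology and is not used in the proofs.

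### 3.2 Borch's parametrization

For $\alpha\in\mathbb R^n_{++}$, the function
$$F(z,\alpha)=\sum_{i=1}^n I_i(z/\alpha_i)$$
is, in the variable $z$, a continuous and strictly decreasing bijection from $(0,\infty)$ onto $D$. Its inverse $J(\cdot,\alpha)$, the *marginal group utility*, is therefore continuous and strictly decreasing. It is characterized by
$$\sum_{i=1}^n I_i\big(J(x,\alpha)/\alpha_i\big)=x\qquad(x\in D).\tag{3.1}$$
The efficiency condition says that $y_i=I_i(J/\alpha_i)$, and feasibility then says that $J=J(\cdot,\alpha)$. Hence the feasible and efficient rules are exactly those of the form
$$y_i(x)=I_i\big(J(x,\alpha)/\alpha_i\big),\qquad \alpha\in\mathbb R^n_{++}.\tag{3.2}$$
By (3.1), $J(x,\lambda\alpha)=\lambda J(x,\alpha)$ for $\lambda>0$. Proportional weight vectors thus give the same rule.

### 3.3 The composite iteration mapping

For $t>0$, put $G_i(t,\alpha)=E^Q\big[I_i(J(X,\alpha)/t)\big]$. Since $m\le X\le M$, we have
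$$I_i\big(J(m,\alpha)/t\big)\le G_i(t,\alpha)\le I_i\big(J(M,\alpha)/t\big),\tag{3.3}$$
and the integrand obeys the same bounds. The function $G_i(\cdot,\alpha)$ is strictly increasing, and it is continuous by bounded convergence. By (3.3), it tends to $b_i$ at $0$ and to $\infty$ at $\infty$. Because $v_i>b_i$, there is a unique positive number $\varphi(\alpha)_i$ such that
$$G_i\big(\varphi(\alpha)_i,\alpha\big)=v_i.\tag{3.4}$$
This defines the *composite iteration mapping* $\varphi:\mathbb R^n_{++}\to\mathbb R^n_{++}$. The rule (3.2) is fair if and only if $\varphi(\alpha)=\alpha$.

## 4 Preliminaries

For $\alpha,\beta\in\mathbb R^n_{++}$, let $r(\alpha,\beta)=\max_i\alpha_i/\beta_i$. This is the least $\lambda$ for which $\alpha\le\lambda\beta$. The next lemma is well known; see Lemmens and Nussbaum (2012, Ch. 2).

**Lemma 4.1** *Let $f:\mathbb R^n_{++}\to\mathbb R^n_{++}$ be homogeneous and strongly monotone. Then $f$ is continuous, and $r(f(\alpha),f(\beta))\le r(\alpha,\beta)$, with equality only if $\alpha$ and $\beta$ are proportional.*

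*Proof.* For $t>1$, the neighborhood $\{\beta\mid t^{-1}\alpha\le\beta\le t\alpha\}$ of $\alpha$ is mapped to points between $t^{-1}f(\alpha)$ and $tf(\alpha)$. This gives continuity. Next, let $\lambda=r(\alpha,\beta)$. Either $\alpha=\lambda\beta$, and then $f(\alpha)=\lambda f(\beta)$, or $\alpha\lneq\lambda\beta$, and then $f(\alpha)<\lambda f(\beta)$. □

## 5 Main results

### 5.1 Properties of the iteration mapping

Define $w\in\mathbb R^n_{++}$ by $w_i=1/u_i'(v_i)$.

**Lemma 5.1**

(i) *The mapping $\varphi$ is homogeneous and strongly monotone.*

(ii) *For all $\alpha\in\mathbb R^n_{++}$, one has $\varphi(\alpha)\ge J(M,\alpha)\,w$.*

(iii) *If $\alpha\in\mathbb R^n_{++}$ and $\varphi(\alpha)=\lambda\alpha$, then $\lambda=1$.*

*Proof.* (i) Homogeneity follows from that of $J(x,\cdot)$. Let $\alpha\lneq\beta$. Then $F(z,\alpha)<F(z,\beta)$ for all $z$, so $J(x,\alpha)<J(x,\beta)$ for all $x$. Hence $G_i(t,\alpha)>G_i(t,\beta)$ for all $i$ and $t$, and (3.4) gives $\varphi(\alpha)<\varphi(\beta)$.

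(ii) By (3.3) and (3.4), $v_i\le I_i\big(J(M,\alpha)/\varphi(\alpha)_i\big)$. Apply the decreasing function $u_i'$ to both sides.

(iii) By (3.4), Assumption 2.3, and (3.1),
$$\sum_i G_i(\lambda\alpha_i,\alpha)=\sum_i v_i=E^Q[X]=\sum_i G_i(\alpha_i,\alpha).$$
Each $G_i(\cdot,\alpha)$ is strictly increasing, so $\lambda=1$. □

### 5.2 Existence, uniqueness, and convergence

**Theorem 5.2** *Under Assumptions 2.1–2.3, for every $\alpha^0\in\mathbb R^n_{++}$ the sequence defined by $\alpha^{k+1}=\varphi(\alpha^k)$ converges to a fixed point of $\varphi$ in $\mathbb R^n_{++}$. Any two such fixed points are proportional.*

*Proof.* Put $\rho(\alpha)=r(\varphi(\alpha),\alpha)$. By Lemmas 4.1 and 5.1(i), the function $\rho$ is continuous and invariant under scaling, and
$$\rho(\varphi(\alpha))\le\rho(\alpha),\quad\text{with equality only if $\varphi(\alpha)$ is proportional to $\alpha$.}\tag{5.1}$$
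In particular, the positive numbers $\rho_k=\rho(\alpha^k)$ form a nonincreasing sequence, which has a limit.

*Step 1: the rescaled iterates have a positive limit point.* Let $c_k=J(M,\alpha^k)$ and $\beta^k=\alpha^k/c_k$, so that $J(M,\beta^k)=1$. Lemma 5.1(ii), the inequality $\rho(\beta^k)=\rho_k\le\rho_0$, and (3.1) at $x=M$ give
$$w\le\varphi(\beta^k)\le\rho_0\,\beta^k,\qquad\sum_{i=1}^n I_i(1/\beta_i^k)=M.\tag{5.2}$$
By the first relation, $\beta^k\ge w/\rho_0$ for all $k$. Each term in the sum is therefore bounded below, uniformly in $k$. Since the sum is constant, each term is also bounded above. As $I_i(z)\to\infty$ for $z\downarrow0$, the numbers $\beta_i^k$ are bounded above. Thus a subsequence $(\beta^{k_j})$ converges to some $\beta\in\mathbb R^n_{++}$.

*Step 2: the limit point is a fixed point.* The vectors $\beta^k$ and $\varphi(\beta^k)$ are multiples of $\alpha^k$ and $\alpha^{k+1}$ respectively. By continuity,
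$$\rho(\varphi(\beta))=\lim_j\rho_{k_j+1}=\lim_j\rho_{k_j}=\rho(\beta).$$
So $\varphi(\beta)$ is proportional to $\beta$ by (5.1), and $\varphi(\beta)=\beta$ by Lemma 5.1(iii).

*Step 3: the iterates converge.* Given $t>1$, choose $k$ with $t^{-1}\beta\le\beta^k\le t\beta$. The inequalities
$$t^{-1}c_k\beta\le\alpha^\ell\le t\,c_k\beta$$
then hold for $\ell=k$. Both bounds are fixed points of the monotone mapping $\varphi$, so the inequalities persist for all $\ell\ge k$. Hence $|\log\alpha_i^\ell-\log\alpha_i^{\ell'}|\le2\log t$ for all $i$ and all $\ell,\ell'\ge k$. By the Cauchy criterion, $(\alpha^\ell)$ converges to a positive vector, which is a fixed point by continuity.

Finally, any two fixed points give equality in Lemma 4.1, so they are proportional. □

The next two statements are Corollaries 5.10 and 5.11 of PSW.

**Corollary 5.3** *Under Assumptions 2.1–2.3, the mapping $\varphi$ has a positive eigenvector $\alpha$, unique up to a positive factor. Problem 3.1 has exactly one solution, namely the rule (3.2) for this $\alpha$.*

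*Proof.* By Lemma 5.1(iii), the positive eigenvectors are the fixed points. By Theorem 5.2 these exist and are all proportional. By Section 3, the solutions of Problem 3.1 are the rules (3.2) generated by fixed points, and proportional vectors generate the same rule. □

**Corollary 5.4** *Under Assumptions 2.1–2.3, the iterates of the normalized mapping $\psi(\alpha)=\varphi(\alpha)/\|\varphi(\alpha)\|_1$ converge, from every point $\alpha^0$ of the open unit simplex, to the unique eigenvector of $\varphi$ in that simplex.*

*Proof.* By homogeneity, the $k$-th iterate is $\alpha^k/\|\alpha^k\|_1$, with $\alpha^k$ as in Theorem 5.2. □

## 6 Extension to the nonnegative cone

The proof of the main result is complete. We now also derive Theorem 5.9 of PSW, which served there to verify the hypotheses of Oshime's theorem.

Write $\alpha_S$ for the part of $\alpha$ with indices in $S$. A mapping $f$ of $\mathbb R^n_+$ into itself is *nonsectional* if each partition of $\{1,\dots,n\}$ into nonempty sets $R$ and $S$ admits an index $s\in S$ with two properties:

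(a) $f(\alpha)_s>f(\beta)_s$ whenever $\alpha_R>\beta_R\ge0$ and $\alpha_S=\beta_S>0$;

(b) $f(\alpha^k)_s\to\infty$ whenever all entries of $\alpha^k_R$ tend to infinity and $\alpha^k_S$ is constant and positive.

The existence of the extension in the next proposition is an instance of a result of Burbanks et al. (2003). We include the short argument for the present case.

**Proposition 6.1** *Under Assumptions 2.1–2.3, the mapping $\varphi$ has a unique continuous extension $\bar\varphi:\mathbb R^n_+\to\mathbb R^n_+$. The extension is homogeneous, monotone, and nonsectional, and it is strongly monotone on $\mathbb R^n_{++}$.*

*Proof.* Let $e=(1,\dots,1)$ and define $\bar\varphi(\alpha)=\lim_{\varepsilon\downarrow0}\varphi(\alpha+\varepsilon e)$. The limit exists by monotonicity. The mapping $\bar\varphi$ inherits homogeneity and monotonicity. On $\mathbb R^n_{++}$ it equals $\varphi$, by continuity, and so it is strongly monotone there.

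Suppose that $\alpha^k\to\alpha$ in $\mathbb R^n_+$ and $0<\varepsilon<1$. For large $k$ we have $(1-\varepsilon)\alpha\le\alpha^k\le\alpha+\varepsilon e$, and hence
$$(1-\varepsilon)\bar\varphi(\alpha)\le\bar\varphi(\alpha^k)\le\varphi(\alpha+\varepsilon e).$$
Both bounds tend to $\bar\varphi(\alpha)$ as $\varepsilon\downarrow0$, which proves continuity. The extension is unique because $\mathbb R^n_{++}$ is dense in $\mathbb R^n_+$.

In the situation of (a), the vector $\gamma=(\alpha+\beta)/2$ is positive and $\beta\le\gamma\lneq\alpha$. Thus $\bar\varphi(\beta)\le\varphi(\gamma)<\varphi(\alpha)$. In the situation of (b), $\alpha^k$ is eventually positive, and $F(z,\alpha^k)\to\infty$ for each $z>0$. For large $k$ we therefore have $F(z,\alpha^k)>M$, that is, $J(M,\alpha^k)>z$. So $J(M,\alpha^k)\to\infty$, and every entry of $\varphi(\alpha^k)$ tends to infinity by Lemma 5.1(ii). □

**Remark 6.2** The extension agrees with the explicit boundary formulas (5.4) and (5.8) of PSW. To check this, adopt the conventions $z/0=\infty$ for $z>0$, $I_i(\infty)=b_i$, and $I_i(0)=\infty$. Fix $\alpha\in\mathbb R^n_+$, and let $J_0(x)$ be the decreasing limit of $J(x,\alpha+\varepsilon e)$ as $\varepsilon\downarrow0$. For $z,t>0$,
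$$J_0(x)\ge z\iff F(z,\alpha)\ge x,\qquad\quad\bar\varphi(\alpha)_i\ge t\iff E^Q\big[I_i(J_0(X)/t)\big]\le v_i.$$
Indeed, both equivalences hold at $\alpha+\varepsilon e$. By monotone convergence, each of the four inequalities holds in the limit exactly when it holds for every $\varepsilon>0$.

Suppose that $\alpha\neq0$ and that $b_i$ is finite whenever $\alpha_i=0$. Then $F(\cdot,\alpha)$ is a decreasing bijection onto $D$, the function $J_0$ is its inverse, and $\bar\varphi(\alpha)_i$ is the solution $t$ of $E^Q[I_i(J_0(X)/t)]=v_i$. In all other cases $F(\cdot,\alpha)\equiv b$, so $J_0=0$ and $\bar\varphi(\alpha)=0$. These are the formulas of PSW.

## 7 Conclusions and further research

Under Assumptions 2.1–2.3, existence and uniqueness of the PEFF rule and global convergence of the composite iteration follow from strong monotonicity, the budget identity, and the two relations in (5.2). Theorem 5.2 also confirms that normalization can be omitted, as PSW suggested on the basis of computations. We have not revisited their separate results on equicautious collectives and on the local rate of convergence.

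The estimate (5.2) uses an upper bound for the risk. It would be of interest to find an equally direct estimate for unbounded risks, under integrability conditions that keep the iteration well defined.
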